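# Algorithmic Dimensions via a Single Enumerable Learning Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutz and Migunov characterized the algorithmic dimensions of binary sequences by the frequency with which a learning function, subject to a measure condition, can answer YES. Their learning functions have lower semicomputable path averages, but the individual answers need not be semicomputable. We show that one learning function with a computably enumerable set of YES answers meets the same measure condition and gives the exact dimension and strong dimension of every sequence. Along every string $w$ of length $n$, its number of YES answers is within $O(\sqrt n)$ of $n-K(w)$, where $K$ is prefix Kolmogorov complexity. We also prove that this order of error is optimal among enumerable learning functions that meet the measure condition.

## 1 Introduction

The algorithmic dimension $\dim(X)$ of an infinite binary sequence $X$ was introduced by Lutz [7] as an effective form of Hausdorff dimension. Its counterpart for packing dimension is the strong dimension $\operatorname{Dim}(X)$ of Athreya, Hitchcock, Lutz, and Mayordomo [1]. These two numbers are the lower and upper limits of $K(X\upharpoonright n)/n$ [10, 1]. After relativization they determine the classical dimensions of arbitrary sets [8].

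A learning function reads longer and longer prefixes of a sequence, answering YES or NO to each. Osherson and Weinstein [13] used such functions to characterize two notions of weak randomness. Zaffora Blando [16] characterized Martin-Löf randomness by imposing a measure condition: the probability of receiving $k$ or more YES answers must be at most $2^{-k}$. Steifer [14] studied criteria based on the frequency of YES answers. Migunov's thesis [11] characterized Hausdorff and computable dimension by learning functions and gave an upper bound for algorithmic dimension.

The closest earlier result is the main theorem of Lutz and Migunov [9]. It identifies the algorithmic dimension of a set with the infimum of those $s$ for which some learning function obeys the measure condition and has upper YES frequency at least $1-s$ on every member of the set. Their effectivity requirement is that the *path averages* of the function be lower semicomputable. An algorithm approximating such a function may withdraw a YES and move it to an earlier position. They adopt this requirement after pointing out the difficulty of lower semicomputing the learning function itself [9, Section 6].

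Here we overcome that difficulty and determine what it costs to do so. Call a learning function *enumerable* if its set of YES answers is computably enumerable, so that no YES is ever withdrawn. Our main theorem (Theorem 7) provides a single enumerable learning function $u$, obeying the measure condition, whose upper and lower YES frequencies on every sequence $X$ are exactly $1-\dim(X)$ and $1-\operatorname{Dim}(X)$. In fact, along every string $w$ of length $n$, the function $u$ says YES at least
$$n-K(w)-6\sqrt n$$
times (Theorem 6). Conversely, every enumerable learning function obeying the measure condition falls short of $n-K(w)$ by at least $\sqrt n/3$ on some string $w$ of each large length $n$ (Theorem 11). With lower semicomputable averages the shortfall can be kept constant. The two kinds of learning function therefore give the same dimensions, with different optimal errors.

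Our construction extracts YES answers from a family of martingales by a progressive tax and releases them through a queue. Postponement of YES answers was used in [9] for a different purpose, namely to detect nonrandomness in polynomial time. Our lower bound amplifies a ratio by playing many small games recursively, a pattern taken from the work of Gács [5] and Day [3] on monotone complexity. It is also related to the results of Muchnik [12] and Bauwens [2] that semicomputable supermartingales and semimeasures cannot be split without loss into parts for the odd and even bits.

## 2 Preliminaries

Strings and sequences are binary, $\lambda$ is the empty string, and logarithms have base 2. The first $n$ bits of $X$ are denoted by $X\upharpoonright n$. The relations $\sqsubseteq$ and $\sqsubset$ mean prefix and proper prefix. We use $\mu$ for the uniform measure on $\{0,1\}^\infty$.

A real-valued function is *lower semicomputable* if it is the pointwise limit of a nondecreasing, uniformly computable sequence of rational-valued functions. We abbreviate "computably enumerable" to c.e.

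A *martingale* is a function $d:\{0,1\}^*\to[0,\infty)$ with $d(v0)+d(v1)=2d(v)$ for all $v$. Ville's inequality [15] states that if $d(\lambda)\le1$, then
$$\mu\{Y : (\exists n)\ d(Y\upharpoonright n)\ge 2^k\}\le 2^{-k}.$$

Fix a universal prefix machine, and let $K$ be the associated complexity. We use the following form of the coding theorem. Let $z$ range over finite tuples of strings and integers. If $P(v,z)\ge0$ is lower semicomputable and $\sum_v P(v,z)\le1$ for every $z$, then
$$K(v)\le K(z)-\log P(v,z)+O(1). \tag{2.1}$$
This is the usual coding theorem [4] applied to the lower semicomputable discrete semimeasure $v\mapsto\sum_z2^{-K(z)}P(v,z)$.

In estimates involving $\log n$ we assume $n\ge2$. Implied constants may depend on the universal machine and on the learning function under discussion. Unless a particular sequence has been fixed, they depend on nothing else.

## 3 Algorithmic dimensions and learning functions

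The algorithmic dimensions were originally defined using gales. The following characterization is all that we need.

**Theorem 1** [7, 10, 1]. *For every sequence $X$,*
$$\dim(X)=\liminf_{n}\frac{K(X\upharpoonright n)}n,\qquad \operatorname{Dim}(X)=\limsup_{n}\frac{K(X\upharpoonright n)}n.$$
*For every $\Gamma\subseteq\{0,1\}^\infty$, with $\sup\emptyset=0$,*
$$\operatorname{adim}(\Gamma)=\sup_{X\in\Gamma}\dim(X),\qquad \operatorname{aDim}(\Gamma)=\sup_{X\in\Gamma}\operatorname{Dim}(X).$$

A *learning function* is a map $l:\{0,1\}^*\to\{0,1\}$, with 1 read as YES and 0 as NO. Its count and, for $w\ne\lambda$, its path average are
$$N_l(w)=\sum_{v\sqsubseteq w}l(v),\qquad \operatorname{AVG}_l(w)=\frac{N_l(w)}{|w|}.$$
We call $l$ *admissible* if it satisfies Zaffora Blando's measure condition [16]:
$$\mu\{Y:(\exists n)\ N_l(Y\upharpoonright n)\ge k\}\le2^{-k}\quad\text{for all }k\in\mathbb N.$$

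**Definition** [9]. A learning function $l$ *$s$-learns* $X$ if it is admissible and $\limsup_n\operatorname{AVG}_l(X\upharpoonright n)\ge1-s$. It does so *strongly* if this holds with $\liminf$ in place of $\limsup$. It does so *algorithmically* if $\operatorname{AVG}_l$, or equivalently $N_l$, is lower semicomputable.

**Theorem 2** [9]. *For every $\Gamma\subseteq\{0,1\}^\infty$, $\operatorname{adim}(\Gamma)$ is the infimum of the $s\ge0$ such that some learning function algorithmically $s$-learns every $X\in\Gamma$. The same holds for $\operatorname{aDim}(\Gamma)$ and strong algorithmic $s$-learning.*

We place the effectivity requirement on the answers themselves.

**Definition.** A learning function $l$ is *enumerable* if $\{w:l(w)=\mathrm{YES}\}$ is c.e., that is, if $l$ is lower semicomputable.

An enumerable learning function has lower semicomputable path averages.

**Definition.** The *error* of $l$ at $w$ is $E_l(w)=|w|-K(w)-N_l(w)$.

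Thus $E_l(w)/|w|$ is the amount by which $1-\operatorname{AVG}_l(w)$ overestimates $K(w)/|w|$. For a given $l$ and $|v|\le n$, put
$$q(v)=2^{N_l(v)-|v|},\qquad W^n(v)=\sum_{w\sqsupseteq v,\ |w|=n}q(w).$$
In this notation,
$$E_l(w)=-K(w)-\log q(w). \tag{3.1}$$
The next lemma is a weighted form of the counting argument in [9].

**Lemma 3.** *Let $l$ be a learning function, and let $|v|\le n$.*

1. *The function $q$ is nonincreasing along every path, and $W^n(v)\ge q(v)\ge2^{-n}$.*
2. *If $l$ is admissible, then $W^n(v)\le W^n(\lambda)\le n+2$.*
3. *If $l$ is admissible and $N_l$ is lower semicomputable, then $\log W^n(v)\le-K(v)+O(\log n)$. In particular, $E_l(w)\ge-O(\log n)$ whenever $|w|=n$.*

*Proof.* Each of $q(v0)$ and $q(v1)$ equals $q(v)$ or $q(v)/2$. This gives (1).

For (2), observe that $W^n(\lambda)$ is the expectation of $2^{N_l(Y\upharpoonright n)}$. Hence
$$W^n(\lambda)=1+\sum_{k=1}^{n+1}2^{k-1}\mu\{Y:N_l(Y\upharpoonright n)\ge k\}\le n+2.$$

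For (3), let $P(v,(i,n))=W^n(v)/(n+2)$ when $|v|=i\le n$, and let $P$ be 0 otherwise. Since $\sum_{|v|=i}W^n(v)=W^n(\lambda)$, we may apply (2.1). The last assertion follows from (3.1), because $W^n(w)=q(w)$ when $|w|=n$. ∎

## 4 Kolmogorov complexity via an enumerable learning function

A YES at $v$ is counted on every extension of $v$. When new evidence calls for such a YES, it also raises the counts on extensions that have already received all the YES answers they deserve. Those answers cannot be withdrawn, so the measure condition is at risk.

We first free ourselves from the limit of one YES per position. We issue *credits* in batches of any size and redeem them one at a time.

**Lemma 4.** *Let $a:\{0,1\}^*\to\mathbb N$ be lower semicomputable with $a(\lambda)=0$, and put $A(w)=\sum_{v\sqsubseteq w}a(v)$. There is an enumerable learning function $u$ such that, for all $w$,*
$$N_u(w)=\min_{0\le i\le|w|}\bigl(A(w\upharpoonright i)+|w|-i\bigr). \tag{4.1}$$

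*Proof.* Let $F(w)$ be the right side of (4.1). Then $F(\lambda)=0$. If $|w|=n\ge1$ and $w^-=w\upharpoonright(n-1)$, then
$$F(w)=\min\{F(w^-)+1,\ A(w)\}.$$
Since $A(w)\ge A(w^-)\ge F(w^-)$, the difference $F(w)-F(w^-)$ is 0 or 1. Let $u(w)$ be this difference, and let $u(\lambda)=0$. Then $N_u=F$.

We have $u(w)=1$ exactly when $A(w)\ge F(w^-)+1$, that is, when
$$(\exists i<n)\quad \sum_{j=i+1}^{n}a(w\upharpoonright j)\ge n-i.$$
This condition is c.e., because $a$ is integer-valued and lower semicomputable. ∎

The credits come from a family of gamblers. List the halting programs of the universal machine effectively and without repetition as $p_1,p_2,\dots$, and let $x_t$ be the output of $p_t$. Gambler $t$ starts with capital $2^{-|p_t|}$, stakes everything on each successive bit of $x_t$, and then stops betting. Formally, for a bit $\sigma$, its betting factor is
$$f_t(v\sigma)=\begin{cases}1&\text{if }|v|\ge|x_t|,\\ 2&\text{if }|v|<|x_t|\text{ and }\sigma\text{ is bit number }|v|+1\text{ of }x_t,\\ 0&\text{otherwise.}\end{cases}$$
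Note that $f_t(v0)+f_t(v1)=2$.

A *checkpoint* is a string of length $j(j+1)/2$ for some $j\ge1$. At each checkpoint we tax the gamblers, reducing their total capital from $y$ to $g(y)=y/\pi(y)$, where
$$g(y)=\min\{y,\sqrt y\},\qquad \pi(y)=\max\{1,\sqrt y\}.$$
The tax is assessed in order of seniority, so the arrival of a new gambler never changes the capital of an earlier one.

Precisely, let $c_t(\lambda)=2^{-|p_t|}$. For nonempty $v$ with immediate predecessor $v^-$, define the capitals before tax by
$$b_t(v)=f_t(v)\,c_t(v^-),\qquad B_t(v)=\sum_{i=1}^t b_i(v),\qquad B_0(v)=0,$$
and the capitals after tax by
$$c_t(v)=\begin{cases}g(B_t(v))-g(B_{t-1}(v))&\text{if }v\text{ is a checkpoint},\\ b_t(v)&\text{otherwise.}\end{cases}$$
All these numbers are nonnegative reals, computable uniformly in $t$ and $v$. Put
$$B(v)=\sum_t b_t(v),\qquad C(v)=\sum_t c_t(v),\qquad \Pi(v)=\prod_{\substack{v'\sqsubseteq v\\ v'\text{ a checkpoint}}}\pi(B(v')).$$
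In particular, $B$ is lower semicomputable.

**Lemma 5.** *The function $d(v)=\Pi(v)C(v)$ is a martingale with $d(\lambda)\le1$. If $v\sqsubseteq x_t$ and exactly $j$ prefixes of $v$ are checkpoints, then*
$$\log\Pi(v)\ge|v|-|p_t|-3j.$$

*Proof.* Kraft's inequality gives $C(\lambda)\le1$, and the definitions give $B(v0)+B(v1)=2C(v)$. At a checkpoint, telescoping and the continuity of $g$ give $C(v)=g(B(v))$. At any other nonempty string, $C(v)=B(v)$. By induction all the sums are finite. Since $\pi(y)g(y)=y$, in both cases
$$d(v\sigma)=\Pi(v)B(v\sigma).$$
Thus $d$ is a martingale.

Next we bound the total capital. We claim that $C\le2^j$ on strings of length $j(j+1)/2$. This is true for $j=0$. The next checkpoint is $j+1$ bits later, and the total at most doubles with each bit. So at that checkpoint $B\le2^{2j+1}$ and $C\le\sqrt B\le2^{j+1}$, which proves the claim. A string $v$ with exactly $j$ checkpoints among its prefixes has length between $j(j+1)/2$ and $j(j+1)/2+j$. Hence
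$$C(v)\le2^{2j}. \tag{4.2}$$

Finally we follow a single gambler. Let $v$ be a checkpoint. On $[0,B(v)]$ the function $g$ is continuous and piecewise differentiable, with derivative at least $1/(2\pi(B(v)))$. Therefore
$$\pi(B(v))\,c_t(v)\ge b_t(v)/2.$$
Along $x_t$, the product $\Pi\cdot c_t$ thus doubles with each bet and loses at most a factor of 2 with each tax. For $v\sqsubseteq x_t$ with $j$ checkpoints among its prefixes, this gives
$$\Pi(v)\,c_t(v)\ge2^{|v|-|p_t|-j}.$$
Since $c_t(v)\le C(v)$, the lemma follows from (4.2). ∎

**Theorem 6.** *There is an admissible enumerable learning function $u$ such that, for every string $w$ of length $n\ge 2$,*
$$n-K(w)-6\sqrt n\ \le\ N_u(w)\ \le\ n-K(w)+O(\log n).$$

*Proof.* If $v$ is a checkpoint, let $a(v)$ be the number of integers $k\ge1$ with $B(v)>4^k$. Otherwise let $a(v)=0$. This function is lower semicomputable. Let $A$ and $u$ be as in Lemma 4.

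At each checkpoint,
$$\log\pi(B(v))-1\le a(v)\le\log\pi(B(v)).$$
So if exactly $j$ prefixes of $v$ are checkpoints, then
$$\log\Pi(v)-j\le A(v)\le\log\Pi(v). \tag{4.3}$$

To see that $u$ is admissible, suppose that it says YES at least $k\ge1$ times on $Y$. Since $N_u\le A$, there is a shortest prefix $v$ of $Y$ with $A(v)\ge k$. Then $a(v)\ge1$, so $v$ is a checkpoint with $B(v)>4$, and hence $C(v)>1$. By (4.3),
$$d(v)\ge\Pi(v)\ge2^k.$$
By Ville's inequality, the set of such $Y$ has measure at most $2^{-k}$.

The upper bound on $N_u(w)$ now follows from Lemma 3(3). For the lower bound, choose $t$ with $x_t=w$ and $|p_t|=K(w)$. At most $\sqrt{2n}$ prefixes of $w$ are checkpoints. By Lemma 5 and (4.3), every $i\le n$ satisfies
$$A(w\upharpoonright i)+n-i\ \ge\ n-K(w)-4\sqrt{2n}.$$
Apply (4.1) and the inequality $4\sqrt2<6$. ∎

## 5 Algorithmic dimensions via an enumerable learning function

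Our main theorem follows. It shows that both infima in Theorem 2 are attained, for all sets at once, by the same enumerable learning function.

**Theorem 7.** *There is an admissible enumerable learning function $u$ such that, for every sequence $X$,*
$$\dim(X)=1-\limsup_n\operatorname{AVG}_u(X\upharpoonright n),\qquad \operatorname{Dim}(X)=1-\liminf_n\operatorname{AVG}_u(X\upharpoonright n).$$
*For every $\Gamma\subseteq\{0,1\}^\infty$ and every real $s\ge0$, the following are equivalent.*

1. $\operatorname{adim}(\Gamma)\le s$.
2. *The function $u$ $s$-learns every $X\in\Gamma$.*
3. *Some learning function algorithmically $s$-learns every $X\in\Gamma$.*

*The same equivalence holds for $\operatorname{aDim}(\Gamma)$ and strong $s$-learning.*

*Proof.* Take $u$ from Theorem 6. Uniformly in $X$,
$$\operatorname{AVG}_u(X\upharpoonright n)=1-\frac{K(X\upharpoonright n)}n+O(n^{-1/2}).$$
Theorem 1 gives the two identities and shows that (1) implies (2). Since $u$ is enumerable, (2) implies (3).

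If $l$ witnesses (3), then Lemma 3(3) gives
$$\operatorname{AVG}_l(X\upharpoonright n)\le1-\frac{K(X\upharpoonright n)}n+o(1).$$
Taking upper limits, we get $\dim(X)\le s$ for all $X\in\Gamma$, which is (1). In the strong case, take lower limits instead. ∎

It is essential that the YES answers, rather than the NO answers, be the ones enumerated. To see this we use a theorem of Lathrop and Lutz [6]: there is a sequence $X$ with $K(X\upharpoonright n)=O(\log n)$ on which every computable martingale is bounded.

**Proposition 8.** *There is a sequence $X$ with $\operatorname{Dim}(X)=0$ such that $\operatorname{AVG}_l(X\upharpoonright n)\to0$ for every admissible $l$ whose set of NO answers is c.e. This includes every computable admissible $l$.*

*Proof.* Let $X$ be the sequence just described, and fix $l$. Given $n$, enumerate the NO answers of $l$, treating all unlisted answers as YES, until the resulting counts $N'$ satisfy
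$$\sum_{|w|=n}2^{N'(w)-n}\le n+2.$$
This search halts by Lemma 3(2), and $N'\ge N_l$.

Let $d_n$ be the martingale that equals $2^{N'(w)}/(n+2)$ on each string $w$ of length $n$ and does not bet afterwards. These martingales are uniformly computable, and $d_n(v)\le2^{|v|}$. Hence $\sum_n(n+1)^{-2}d_n$ is a computable martingale. Its value at $X\upharpoonright n$ is at least $2^{N_l(X\upharpoonright n)}/(n+2)^3$. Since it is bounded on $X$, we have $N_l(X\upharpoonright n)=O(\log n)$. ∎

## 6 Optimality of the error bound

If only the averages must be lower semicomputable, no square-root term is needed. This follows by applying the doubling construction of [9] to our gamblers without the tax.

**Observation 9.** *There is an admissible $l$ with $N_l$ lower semicomputable and $E_l(w)\le1$ for all $w$.*

*Proof.* The total capital of the untaxed gamblers is a lower semicomputable martingale $D$ with $D(\lambda)\le1$ and $D(w)\ge2^{|w|-K(w)}$. Let $N(w)$ be the number of integers $k\ge1$ such that $D(v)>2^k$ for some $v\sqsubseteq w$. This is lower semicomputable. Since $D$ at most doubles with each bit, $N$ is the count of a learning function, which is admissible by Ville's inequality. Finally, $D(w)\le2^{N(w)+1}$. ∎

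For the next two results, fix an admissible enumerable learning function $l$. Let $l_t$ say YES exactly on the strings enumerated in the first $t$ steps, and define $q_t$ and $W^n_t$ from $l_t$. Both are nondecreasing in $t$, and at each argument they eventually equal $q$ and $W^n$.

Enumerability gives one further property. For $v\sqsubseteq w$ we have $q_t(w)/q_t(v)=2^{-k}$, where $k$ counts the strings $y$ with $v\sqsubset y\sqsubseteq w$ and $l_t(y)=\mathrm{NO}$. Summing over $w$, we find that
$$W^n_t(v')/q_t(v)\ \text{ is nondecreasing in }t\quad\text{whenever } v\sqsubseteq v' \text{ and } |v'|\le n. \tag{6.1}$$
In particular, the ratio $R^n(v)=W^n(v)/q(v)$ is lower semicomputable. We show that keeping this ratio small forces a large error.

**Lemma 10.** *Let $|x|\le n$, and let $\rho$ be an integer with $1\le\rho\le n$. At least one of the following holds.*

- **(A)** *Some $v\sqsupseteq x$ with $|v|\le n$ has $R^n(v)>2^\rho$.*
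- **(B)** *Some $w\sqsupseteq x$ with $|w|=n$ has*
$$E_l(w)\ge\frac{n-|x|}{7\rho+28}-O(\log n).$$

*The implied constant does not depend on $x$, $n$, or $\rho$.*

*Proof.* Put
$$J=6(\rho+3),\qquad L=7\rho+28,\qquad H=\left\lfloor\frac{n-|x|}{L}\right\rfloor.$$
Since $6\rho+19\le2^{\rho+8}$, we have
$$(J+1)\,2^{J+2}\le2^L. \tag{6.2}$$
If $H=0$, then (B) follows from Lemma 3(3). So assume $H\ge1$.

We describe an algorithm with input $z=(x,n,\rho,r)$, where $r$ is an integer. It places mass on strings of length $n$ and waits for $l$ to respond. Write $\varepsilon=2^{-r}$, and let $m(v)$ be the total mass currently on extensions of $v$. The stage $t$ is a global variable that starts at 0 and only increases. A string is *unused* if PLAY has not yet been called on it. The algorithm consists of the single call $\mathrm{FILL}(x,H-1,1/2)$.

> **Algorithm 1.** $\mathrm{FILL}(v,h,\beta)$
>
> 1. While the total mass placed during this call is less than $\beta$, take the first unused $v'\sqsupseteq v$ of length $|v|+L$ and run $\mathrm{PLAY}(v',h,\beta)$.
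> 2. Return.

> **Algorithm 2.** $\mathrm{PLAY}(v,h,\beta)$
>
> 1. If $h=0$, place mass $\beta$ on $w=v0^{n-|v|}$, increase $t$ until $q_t(w)\ge\varepsilon\beta$, and return.
> 2. For rounds $j=0,\dots,J$, with $\beta_j=2^{j-J-2}\beta$:
>    - run $\mathrm{FILL}(v,h-1,\beta_j)$;
>    - if $W^n_t(v)\ge2^h\varepsilon\,m(v)$, return.
> 3. Abort the entire algorithm.

Every call $\mathrm{PLAY}(v,h,\beta)$ has $|v|=|x|+(H-h)L\le n$. Mass is placed on extensions of this $v$ only during that call.

*Claim 1. For every input, unused strings are always available, and the following hold.*

- *(i) $\mathrm{PLAY}(v,h,\beta)$ places mass at most $\beta$. If it returns at stage $t$, then $m(v)\ge2^{-J-2}\beta$ and $W^n_t(v)\ge2^h\varepsilon\,m(v)$.*
- *(ii) $\mathrm{FILL}(v,h,\beta)$ places mass less than $2\beta$ and selects at most $2^{J+2}$ strings $v'$. If it returns at stage $t$, then these strings satisfy $\sum_{v'}W^n_t(v')\ge2^h\varepsilon\beta$.*

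We use induction on $h$. Statement (i) is clear for $h=0$.

Assume (i) for $h$. FILL starts a call only while its total is below $\beta$. That call adds at most $\beta$, and it adds at least $2^{-J-2}\beta$ if it returns. This gives the first two bounds in (ii). The third follows by summing the last inequality of (i), since $W^n_t$ is nondecreasing in $t$.

Now assume (ii) for $h-1$. Rounds $0,\dots,j$ of $\mathrm{PLAY}(v,h,\beta)$ place mass less than
$$2(\beta_0+\dots+\beta_j)<4\beta_j\le\beta. \tag{6.3}$$
By (6.2), the $2^L$ extensions of $v$ of length $|v|+L$ suffice for all rounds, and likewise the extensions of $x$ suffice for the initial call. On return, round 0 has been completed, so $m(v)\ge\beta_0=2^{-J-2}\beta$. The remaining inequality in (i) is the test in step 2. This proves Claim 1.

*Claim 2. If the algorithm aborts, then (A) holds.*

Suppose that $\mathrm{PLAY}(v,h,\beta)$ fails all its tests, at stages $t_0\le\dots\le t_J$. Put
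$$y_j=\frac{2^{h-1}\varepsilon\beta_j}{q_{t_j}(v)},\qquad S_j=y_0+\dots+y_j.$$
By (ii), the strings $v'$ selected in round $i$ satisfy $\sum_{v'}W^n_t(v')/q_t(v)\ge y_i$ at $t=t_i$. By (6.1) this remains true at all later stages. The strings selected in the various rounds are distinct and have the same length, so their contributions add. Thus
$$S_j\le\frac{W^n_{t_j}(v)}{q_{t_j}(v)}<8y_j, \tag{6.4}$$
where the second inequality comes from (6.3) and the failure of test $j$.

The middle term of (6.4) is at least 1, by Lemma 3(1) applied to $l_{t_j}$. Hence $S_0=y_0>1/8$. For $j\ge1$ we have $S_j-S_{j-1}=y_j>S_j/8$, so $S_j>\frac87S_{j-1}$. Since $(8/7)^6>2$, (6.1) and (6.4) give
$$R^n(v)\ge S_J>\tfrac18\left(\tfrac87\right)^{6(\rho+3)}>2^\rho.$$
This proves Claim 2.

Let $P(w,z)$ be the mass eventually placed on $w$ on input $z$. Set $P(w,z)=0$ if $z$ does not satisfy the standing assumptions on $x,n,\rho,H$. The function $P$ is lower semicomputable, and Claim 1 gives $\sum_wP(w,z)\le1$ for every $z$.

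Assume that (A) fails. Choose the largest integer $r$ such that $2^{H-2-r}>W^n(x)$. This choice need not be effective, because $r$ is part of the input. By Lemma 3 we have $|r|=O(n)$ and
$$r\ge H-3-\log W^n(x)\ge H+K(x)-O(\log n). \tag{6.5}$$
Since $\rho\le n$ and $|r|=O(n)$, we also have $K(z)\le K(x)+O(\log n)$.

On this input the algorithm does not abort, by Claim 2. It does not return either, since (ii) would then give $W^n(x)\ge2^{H-2-r}$. As it makes only finitely many calls, it must wait forever in step 1 of PLAY. So some $w\sqsupseteq x$ of length $n$ satisfies
$$q(w)<2^{-r}P(w,z).$$
By (2.1),
$$K(w)\le K(x)-\log P(w,z)+O(\log n).$$
Combining these two inequalities with (3.1) and (6.5) gives
$$E_l(w)\ge r-K(x)-O(\log n)\ge H-O(\log n),$$
which is (B). ∎

**Theorem 11.** *Let $l$ be an admissible enumerable learning function. For every string $x$ and every $n>|x|$ with $n\ge2$, there is an extension $w$ of $x$ of length $n$ with*
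$$E_l(w)\ge\sqrt{\frac{n-|x|}{7}}-O(\log n),$$
*where the implied constant does not depend on $x$ or $n$. In particular, for all large $n$, some string $w$ of length $n$ satisfies*
$$N_l(w)\le n-K(w)-\tfrac13\sqrt n.$$

*Proof.* Let $\tau=\sqrt{(n-|x|)/7}$, and apply Lemma 10 with $\rho=\lceil\tau\rceil$. In case (B) we are done, because
$$\frac{n-|x|}{7\rho+28}\ge\frac{\tau^2}{\tau+5}\ge\tau-5.$$
In case (A), let $w=v0^{n-|v|}$. Then $K(w)\le K(v)+O(\log n)$, and Lemma 3 gives
$$\log q(w)\le\log q(v)<\log W^n(v)-\rho\le-K(v)-\rho+O(\log n).$$
By (3.1), $E_l(w)\ge\rho-O(\log n)$. For the last assertion, take $x=\lambda$ and note that $1/\sqrt7>1/3$. ∎

Theorems 6 and 11 show that the optimal worst-case error of an admissible enumerable learning function is $\Theta(\sqrt n)$. The obstruction also appears on individual sequences, including sequences of every possible dimension.

**Corollary 12.**

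1. *There is a comeager set of sequences $X$ such that every admissible enumerable $l$ has $E_l(X\upharpoonright n)\ge\sqrt n/3$ for infinitely many $n$.*
2. *Let $Y$ be a sequence, and let $\varphi(n)=o(\sqrt n)$. There is a sequence $X$ with $\dim(X)=\dim(Y)$ and $\operatorname{Dim}(X)=\operatorname{Dim}(Y)$ such that every admissible enumerable $l$ has $E_l(X\upharpoonright n)\ge\varphi(n)$ for infinitely many $n$.*

*Proof.* For each $l$ and $k$, the set of $X$ with $E_l(X\upharpoonright n)\ge\sqrt n/3$ for some $n\ge k$ is open. It is dense by Theorem 11. There are only countably many pairs $(l,k)$, so (1) follows.

For (2), let $l^{(1)},l^{(2)},\dots$ list the admissible enumerable learning functions, each infinitely often. The list need not be effective. Let $n_0=0$. Given $X\upharpoonright n_{k-1}$, choose an integer $m_k>n_{k-1}$ and put $n_k=(k+1)m_k$. Extend $X$ to length $km_k$ by copying the corresponding bits of $Y$. Then extend it to length $n_k$ by applying Theorem 11 to $l^{(k)}$. If $m_k$ is large enough, the error of $l^{(k)}$ at $X\upharpoonright n_k$ is at least $\varphi(n_k)$.

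For $km_k\le n\le(k+1)m_{k+1}$, the strings $X\upharpoonright n$ and $Y\upharpoonright n$ differ in at most $n_{k-1}+m_k\le2n/k$ positions. A set of $o(n)$ positions among the first $n$ can be described in $o(n)$ bits. Hence $|K(X\upharpoonright n)-K(Y\upharpoonright n)|=o(n)$, and Theorem 1 applies. ∎

Finally, a learning function that attains the optimal order must incur it at every large length on some computable sequence. In particular, the error term in Theorem 6 cannot be refined to one that is $o(\sqrt n)$ on all strings of logarithmic complexity.

**Corollary 13.** *Let $l$ be an admissible enumerable learning function, and suppose that there is a constant $M\ge1$ with $E_l(w)\le M\sqrt{|w|}$ for all nonempty $w$. Then there are a computable sequence $X$ and a constant $\eta>0$ such that $E_l(X\upharpoonright n)\ge\eta\sqrt n$ for all large $n$.*

*Proof.* Fix a positive rational $\delta<1/(14M)$. Let $n$ be a power of 2, let $|x|=n/2$, and let $\rho=\lceil\delta\sqrt n\rceil$. Once $n$ exceeds a bound independent of $x$, alternative (B) of Lemma 10 contradicts the hypothesis, so (A) holds. Since $R^n$ is lower semicomputable, we can find a witness $v$ effectively from $x$. By Lemma 3, the string $w=v0^{n-|v|}$ satisfies
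$$q(w)\le q(v)<2^{-\rho}(n+2).$$

Start from a string of zeros whose length is a sufficiently large power of 2, and repeat this extension. The result is a computable sequence $X$. Since $q$ is nonincreasing along $X$, every large $n$ satisfies
$$-\log q(X\upharpoonright n)\ge\delta\sqrt{n/2}-\log(n+2).$$
As $K(X\upharpoonright n)=O(\log n)$, the conclusion follows from (3.1) with $\eta=\delta/2$. ∎
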